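# PLANNING FROM SALES ALONE: A SHARP DIRICHLET-MASS THRESHOLD FOR WORST-CASE REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When demand is observed, planning against a Bayesian forecaster gives square-root regret in perishable inventory. When only sales are observed, the planner also determines what it learns. We bound the worst-case frequentist regret of this planner, with no added exploration. The system has lost sales, FIFO or LIFO issuance, a setup cost, and independent cyclic demand of known period. One order can cover any single demand. Let $\kappa$ be the total Dirichlet mass below the largest demand, and let the planner be within $\Gamma$ of Bayes-optimal after every history. For a fixed system size and prior, its regret against the informed dynamic optimum is
$$\widetilde O\big(\sqrt T+T^{\kappa/(1+\kappa)}(1+\Gamma)^{1/(1+\kappa)}\big),$$
uniformly over demand laws and bounded costs. A matching lower bound, using a horizon-dependent setup cost, holds when the lifetime spans a cycle and one order can cover a lifetime of demand. For those systems, exact planning attains the minimax exponent $1/2$ if and only if $\kappa\le1$. The upper bound extends to layered episodic MDPs with Dirichlet priors. Averaging over candidate periods can be harmful whatever the mass. In a fixed system with lifetime one, periods up to $H_{\max}\ge2$, and demands up to $d\ge4$, exact planning has worst-case regret at least $T^{1-1/H_{\max}-1/(d-1)-o(1)}$.

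## 1 INTRODUCTION

Will a planner that trusts a Bayesian forecaster collect the data needed to correct it? Frozen predictors trained to approximate posterior inference (Müller et al., 2022) make this question concrete. Their prior is fixed before the demand law and the costs are known. A guarantee should therefore be uniform over both.

The Decision-TabPFN study (Anonymous, 2027) proves such a guarantee under full demand feedback. Complete-horizon planning under uniform Dirichlet priors, averaged over candidate periods, has regret $O(\sqrt{T\log T})$ plus its total planning error. The proof uses the fact that all policies see the same demand history. Censored feedback is left open.

The first obstacle is that sales depend on stock. Different policies see different histories, so their forecasting errors no longer cancel. A forecaster can have logarithmic excess log loss while its planner never places the order that would expose a mistake.

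The second obstacle is that Bayes optimality is an average over the prior. The parameters indistinguishable from the truth have polynomially small prior mass, with an exponent that grows with the dimension. Dividing Bayes regret by this mass gives a vacuous bound. We use optimality *after every history* to obtain exponential tails, which survive a polynomial change of measure. A hypothetical sequential test, run while the planner is paused, then identifies the exponent.

The contributions are: **(i)** a worst-case regret bound for exact and approximate Dirichlet planners under censored demand, tight for the systems described in the abstract; **(ii)** a lower bound showing that averaging over periods can destroy the square-root rate at any prior mass; and **(iii)** a general argument that also gives a bound uniform over layered episodic MDPs of fixed size.

## 2 RELATED WORK

**Censored inventory.** Lariviere & Porteus (1999) and Ding et al. (2002) study the structure of Bayesian ordering under censoring. Besbes et al. (2022) compare it with myopic ordering. Frequentist guarantees are available for purpose-built learners in the newsvendor problem (Besbes & Muharremoglu, 2013) and against perishable base-stock policies (Zhang et al., 2018). Mukherjee et al. (2026) bound the Bayesian regret of in-context posterior sampling. Our subject is the Bayesian dynamic program itself, evaluated in the worst case.

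**Frequentist behavior of Bayesian policies.** Lai (1987) constructs bandit rules that are asymptotically optimal in both senses. Hutter (2002) gives convergence conditions for Bayes-optimal policies over countable classes. The closest finite-time result is that of Lattimore (2016), who analyzes the exact Bayesian policy for two Gaussian arms. Komiyama (2022) shows that Bayes optimality can be poor for frequentist best-arm identification. For posterior sampling, Honda & Takemura (2014) show that optimality depends on the prior, and Goo & Hong (2026) obtain minimax *Bayesian* regret in tabular MDPs. We know of no published determination of the worst-case regret exponent for Bayes-adaptive planning (Guez et al., 2012) in censored inventory or MDPs.

**Borrowed tools.** The inventory span bound and the two-point lower bound follow Anonymous (2027). The tail estimate is a discrete form of the lemma of Khas'minskii (1959). Controlling the inverse posterior probability of optimism follows the approach of Agrawal & Goyal (2013). Our reference learner uses optimism under bounded span (Bartlett & Tewari, 2009). The lower bounds draw on incomplete learning (Rothschild, 1974), the Bayesian dimension penalty (Schwarz, 1978), and change of measure (Lai & Robbins, 1985).

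## 3 PROBLEM FORMULATION

A product has lifetime $m\ge1$ and zero lead time, and the system starts empty. In period $t$, the $e_t$ units of the oldest cohort expire and an order $a_t\in\{0,\dots,A\}$ arrives. This order can be sold in periods $t,\dots,t+m-1$. With available stock $S_t$, sales are $y_t=\min\{S_t,D_t\}$, issued by FIFO or LIFO. The residual age vector is $\mathbf v_t$, and profit is
$$P_t=ry_t-K\mathbf 1\{a_t>0\}-ca_t-h\|\mathbf v_t\|_1-p(D_t-y_t)-ee_t. \tag{1}$$
The six coefficients are known and lie in $[0,\bar c]$.

Demands are independent and take values in $\{0,\dots,d\}$, where $1\le d\le A$. Their unknown laws $\nu_1,\dots,\nu_H$ repeat with period $H$, which is known except in Section 5.3. **The policy observes sales and stock, but neither lost demand nor its cost.** The bounded reward $W_t=P_t+pD_t$ is observable. It ranks policies as $P_t$ does, because orders do not affect demand.

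Let $J_T(\pi)$ be expected total profit, and let $\pi^\star$ be dynamically optimal given the laws. Regret is $R_T(\pi)=J_T(\pi^\star)-J_T(\pi)$. Throughout, $T\ge3$.

## 4 THE SALES-ONLY PLANNER

### 4.1 FROM SALES TO A POSTERIOR

Give the laws independent priors $\nu_i\sim\mathrm{Dirichlet}(\alpha_{i0},\dots,\alpha_{id})$ with positive parameters. The decisive quantity is
$$\kappa=\sum_{i=1}^H\sum_{j=0}^{d-1}\alpha_{ij}. \tag{2}$$
For $j<d$, let $\theta_{ij}=\Pr(D=j\mid D\ge j)$ in phase $i$. These hazards are independent $\mathrm{Beta}(\alpha_{ij},\sum_{l>j}\alpha_{il})$ variables (Connor & Mosimann, 1969).

Regard each hazard as a coin. A period flips the coins $j<\min\{S_t,d\}$ of its phase in increasing order, stopping at the first one that shows 1. Sales reveal exactly these flips, so the posterior remains a product of Beta laws.

### 4.2 FROM THE POSTERIOR TO AN ORDER

A policy is a **$\Gamma$-planner** if, after every history, its posterior expected remaining reward is within $\Gamma$ of the maximum over all sales-based continuations. Exact Bayes-optimal planning has $\Gamma=0$.

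Suppose a proposer such as TabPFN is overruled whenever its gap in this Bayesian dynamic program exceeds $\epsilon_t$. Telescoping shows that the resulting policy is a $\Gamma$-planner with $\Gamma=\sum_{t\le T}\epsilon_t$. The definition thus covers the sales-only version of the checked rule of Anonymous (2027), without warm-up.

## 5 SEPARATING RELIABLE PRIORS FROM UNRELIABLE ONES

For $0\le\Gamma\le T-1$, put
$$\mathcal B_\kappa(T,\Gamma)=\sqrt T+T^{\kappa/(1+\kappa)}(1+\Gamma)^{1/(1+\kappa)}. \tag{3}$$
In the next two theorems, $C$ depends only on $m,A,H,\bar c$, and the prior.

### 5.1 WHEN DOES THE PLANNER EXPLORE ENOUGH?

**Theorem 5.1** (Regret from sales alone)**.** *In the model of Sections 3–4, for every cost vector and all demand laws, every $\Gamma$-planner satisfies*
$$R_T(\pi)\le C(\log T)^C\,\mathcal B_\kappa(T,\Gamma). \tag{4}$$

The theorem needs no action gap, convexity, or lower bound on demand probabilities. When $\kappa\le1$, exact planning has regret $\widetilde O(\sqrt T)$, as does the checked rule with $\epsilon_t=1/t$.

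### 5.2 IS THE THRESHOLD REAL?

**Theorem 5.2** (Matching lower bound)**.** *Suppose $m\ge H$, $A\ge md$, $\bar c\ge md$, and $T\ge m$. For either issuance rule, there are costs, demand laws, and a $\Gamma$-planner with*
$$R_T(\pi)\ge\mathcal B_\kappa(T,\Gamma)/C. \tag{5}$$
*The costs and laws may depend on $T$ and $\Gamma$. For $\Gamma=0$, the conclusion holds however ties between Bayes-optimal actions are broken.*

For these systems, the worst-case exponent of exact planning is $\max\{1/2,\kappa/(1+\kappa)\}$. The uniform prior has $\kappa=Hd$ and exponent $1-1/(Hd+1)$. For stationary demand, the sparse prior $\alpha_{1j}=1/(d+1)$ has exponent $1/2$.

Censoring also amplifies planning error. At $\kappa=1$, an allowance of $\Gamma=\sqrt T$ permits regret of order $T^{3/4}$. Under full feedback the same allowance enters only additively.

### 5.3 CAN THE PERIOD BE LEARNED BY AVERAGING?

The **period mixture** draws a period uniformly from $\{1,\dots,H_{\max}\}$ and gives its residues independent Dirichlet priors. With full feedback, this adds only $\log H_{\max}$ to the log-loss bound.

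**Theorem 5.3** (Failure of period averaging)**.** *Let $H_{\max}\ge2$, $m=1$, $A=d\ge4$, $r=1$, and $K=d/2$, with all other costs zero. Fix any positive Dirichlet parameters and any $\varepsilon>0$. For all large $T$ and every Bayes-optimal policy under the period mixture, there are full-support demand laws of period at most $H_{\max}$ with*
$$R_T(\pi)\ge T^{\,1-1/H_{\max}-1/(d-1)-\varepsilon}. \tag{6}$$

The posterior favors the stationary model because it has fewer parameters. The planner then pools unfavorable evidence across residues and stops ordering before it has tested each of them adequately. For $H_{\max}=10$ and $d=600$, the exponent exceeds $0.89$.

A different prior avoids this failure. Applying Theorem 5.1 with $H=\operatorname{lcm}(1,\dots,H_{\max})$ and $\kappa\le1$ gives $\widetilde O(\sqrt T)$ regret for exact planning under every candidate period.

## 6 FROM BAYES OPTIMALITY TO WORST-CASE REGRET

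### 6.1 AN ABSTRACT LEARNING MECHANISM

A **coin system** has finite state and action sets and $J$ coins. Coin $j$ shows 1 with probability $\theta_j$, and these probabilities have independent $\mathrm{Beta}(\alpha_j,\beta_j)$ priors. Each state–action pair specifies a known decision tree that flips distinct coins. The observed flips determine the reward $W_t$ and the next state. Let $V_k^\theta(s)$ be the optimal $k$-period value when $\theta$ is known. We use three conditions, with a constant $C_0\ge1$.

**(C1) Bounded span.** $|W_t|\le C_0$, and $|V_k^\theta(s)-V_k^\theta(s')|\le C_0$ for all $\theta,k,s,s'$.

The sequence $\max_sV_k^\theta(s)$ is subadditive and $\min_sV_k^\theta(s)$ is superadditive. Fekete's lemma therefore gives a gain $g(\theta)$ with
$$|V_k^\theta(s)-kg(\theta)|\le C_0. \tag{7}$$
Now fix the true parameter $\theta^\circ$ and an integer $1\le n\le\sqrt T$.

**(C2) An optimistic box.** There is a box $G=\prod_jI_j\subseteq[0,1]^J$ containing $\theta^\circ$, with side lengths $w_j\ge\max\{\theta_j^\circ/2,1/n\}$, on which $g\ge g(\theta^\circ)-C_0/n$.

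**(C3) A reversible probe.** For any history and policy $\pi$, there is a procedure, running in rounds of at most $C_0$ periods, with the following properties.

- It follows $\pi$ up to a stopping time, possibly zero or infinite, and pauses $\pi$ thereafter.
- After any round, the state at the pause can be restored with certainty within $C_0$ periods.
- If $\theta\in G$ and $w_j<1/C_0$, then one plus the number of flips of coin $j$ in the first $u$ rounds stochastically dominates $\mathrm{Bin}(u,1/(C_0nw_j))$.

The box and the probe belong to the analysis. The planner knows neither.

### 6.2 PLANNING CONDITIONED ON OPTIMISM

Let $\Pi_t$ be the posterior given the history $\mathcal H_t$ before period $t$, and write $\Pi_t[f]=\int f\,d\Pi_t$. Define the remaining regret and its posterior mean on the box by
$$\mathrm{Reg}_t(\theta)=V^\theta_{T-t+1}(s_t)-\mathbb E_\theta^\pi\Big[\sum_{u\ge t}W_u\,\Big|\,\mathcal H_t\Big],\qquad M_t=\frac{\Pi_t[\mathbf 1_G\mathrm{Reg}_t]}{\Pi_t(G)}.$$
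Constants $C$ in this section depend only on $J$, $C_0$, the Beta parameters, and $\kappa$ where it appears.

**Lemma 6.1** (Transfer to the true law)**.** *Under (C1)–(C2), every policy satisfies*
$$R_T(\pi)\le C\Big[T/n+\sqrt{T\log T}+\log T\cdot\mathbb E_{\theta^\circ}\max_tM_t\Big]. \tag{8}$$

The prior mass near the truth enters only through its logarithm. To bound $M_t$, take $L=C_1\log T$ for a sufficiently large constant $C_1$, and put
$$k_j(u)=\Big\lfloor\frac{u}{Lnw_j}\Big\rfloor,\qquad \phi_k(x)=\Pr\{\mathrm{Bin}(k,x)\le L\},\qquad \Phi_u(\theta)=\prod_j\phi_{k_j(u)}(\theta_j).$$
Note that $\Phi_1=1$.

**Lemma 6.2** (Test and resume)**.** *Under (C1)–(C3), every $\Gamma$-planner satisfies, after every history,*
$$M_t\le Cn+\frac{C}{\Pi_t(G)}\,\Pi_t\Big[(1+\Gamma)\Phi_1+\sum_{u=1}^n\Phi_u+\sqrt{T\log T}\,\Phi_n\Big]. \tag{9}$$

A competing policy tests whether the box is plausible. It switches to a low-regret learner if the test passes and resumes $\pi$ otherwise. It pays that learner's regret only when the test passes, which is what makes the exponent sharp.

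**Lemma 6.3** (Posterior ratios along the true path)**.** *Let $\mu=\mathrm{Beta}(\alpha,\beta)$, and let $\mu_N$ be its posterior after $N$ independent $\mathrm{Bernoulli}(x_0)$ observations. Let $I\subseteq[0,1]$ be an interval containing $x_0$, of length $w\ge\max\{x_0/2,1/T\}$. For measurable $\phi:[0,1]\to[0,1]$,*
$$\mathbb E\min\Big\{T,\max_{0\le N\le T}\frac{\mu_N[\phi]}{\mu_N(I)}\Big\}\le C(\log T)^C\max\{1,\mu[\phi]\,w^{-\alpha}\}. \tag{10}$$

The maximum over $N$ allows the planner to abandon a coin at the least favorable moment.

### 6.3 THE GENERAL GUARANTEE

**Theorem 6.4** (Bayes optimality to frequentist regret)**.** *Assume (C1)–(C3) and $\sum_{j:w_j<1}\alpha_j\le\kappa$. Every $\Gamma$-planner satisfies, under $\theta^\circ$,*
$$R_T(\pi)\le C(\log T)^C\big[T/n+(1+\Gamma)n^\kappa\big]. \tag{11}$$

If the conditions hold for every $n$ with the same $C_0$, the choice
$$n=\Big\lfloor\min\big\{\sqrt T,\,(T/(1+\Gamma))^{1/(1+\kappa)}\big\}\Big\rfloor \tag{12}$$
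gives Eq. (4). Appendix A.6 verifies the conditions for inventory.

**Relation to Bayes-adaptive MDPs.** Consider $T$ episodes of a finite layered MDP with a fixed initial state. Each pair $(s,a)$ has a known finite list of observed outcomes. An outcome specifies a next state and a reward in $[0,1]$. The unknown outcome laws have independent Dirichlet priors with parameters $\alpha_{s,a,o}>0$.

**Corollary 6.5** (Episodic MDPs)**.** *Eq. (4) holds for every $\Gamma$-planner, uniformly over rewards and outcome laws, with*
$$\kappa=\sum_s\max_a\Big(\sum_o\alpha_{s,a,o}-\min_o\alpha_{s,a,o}\Big).$$
*Here $C$ depends only on the size of the MDP and the prior. The second term of Eq. (3) is attained, up to a constant, by one-step problems.*

## 7 DISCUSSION AND CONCLUSION

Every prior considered here has logarithmic excess log loss for fixed dimensions. Under censoring, their planners range from minimax-rate to nearly linear regret. Choosing a prior for control therefore requires attention to its mass near favorable extremes and to the evidence it pools.

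The results concern the time exponent. The constants and the power of $\log T$ grow with the dimension, and planning is not made computationally efficient. We do not determine the exponent for a single fixed cost vector or outside the conditions of Theorem 5.2. Theorem 5.3 is a lower bound only. Backlog and demand above the order capacity are not covered.

## AI USE STATEMENT

An AI system derived and wrote this paper. The proofs have not been independently reviewed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves every result.

## A PROOFS OF THE GUARANTEES AND LOWER BOUNDS

The constant $C$ may change between lines. Any run of a coin system can be generated by giving each coin an independent i.i.d. stack and reading its entries in order.

### A.1 BETA INTERVALS AND A REFERENCE LEARNER

For $\mu=\mathrm{Beta}(\alpha,\beta)$ and an interval $U\subseteq[0,1]$ of positive length,
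$$\mu(U)\asymp|U|\,(\sup U)^{\alpha-1}(1-\inf U)^{\beta-1}.$$
If $U$ lies in $[0,2/3]$ or $[1/3,1]$, this follows from $\int_a^bx^{\alpha-1}dx\asymp(b-a)b^{\alpha-1}$ and symmetry. Otherwise both sides are of constant order. Consequently, for intervals $U'\subseteq U$,
$$\mu([0,x])\asymp x^\alpha,\qquad \mu(U)\le C(|U|/|U'|)^C\mu(U'). \tag{A.1}$$

Next, let $\sigma$ be optimal for $\theta'$ over $k$ periods. Telescope $V^{\theta'}$ along its run under $\theta$. Reward plus continuation value has range at most $3C_0$, so
$$V_k^{\theta'}(s)-\mathbb E^\sigma_\theta\sum_{t\le k}W_t\le3C_0\,\mathbb E^\sigma_\theta\sum_{t\le k}\mathrm{TV}_t,\qquad \mathrm{TV}_t\le\sum_jf_{t,j}|\theta_j-\theta_j'|. \tag{A.2}$$
Here $\mathrm{TV}_t$ is the total variation between the two one-period outcome laws at the current state and action. The numbers $f_{t,j}$ are the probabilities of flipping each coin, all computed under either one of the two parameters. The second inequality follows by coupling flips until their first disagreement.

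**Lemma A.1.** *Under (C1), for each $k\le T$ there is a policy whose expected $k$-period reward is at least $kg(\theta)-B$ for every $\theta$ and initial state, where $B=C\sqrt{T\log T}$.*

*Proof.* Use blocks of length $b=\lceil\sqrt T\rceil$, shortening the last if necessary. At a block start, give a coin with $N$ observations a confidence interval of radius $\sqrt{\log T/N}$ about its sample mean, or $[0,1]$ if $N=0$. Choose the parameter within these intervals that has the largest optimal block value, and follow its optimal policy.

By Hoeffding's inequality, all intervals are valid except with probability $2J/T$. When they are valid at a block start, Eqs. (7) and (A.2) bound that block's expected shortfall by $C_0$ plus $C$ times the expected sum of interval widths over its flips. The $i$th flip of a coin uses an interval based on at least $i-b$ observations. The total is therefore at most $CT/b+CJ\big(b+\sum_{i\le T}\sqrt{\log T/i}\big)\le B$. □

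### A.2 EXPONENTIAL TAILS UNDER THE CONDITIONED PRIOR

*Proof of Lemma 6.1.* Let $\mathbb Q$ be the law obtained by drawing $\theta$ from the prior conditioned on $G$ and running $\pi$. Define
$$\gamma_t=\mathbb E_{\mathbb Q}\big[V^\theta_{T-t+1}(s_t)-W_t-V^\theta_{T-t}(s_{t+1})\mid\mathcal H_t\big],$$
$$\psi_t=\mathbb E_{\mathbb Q}\big[V^\theta_{T-t+1}(s_t)-(T-t+1)g(\theta)\mid\mathcal H_t\big].$$
The Bellman equation for each $\theta$ and (C1) give $0\le\gamma_t\le3C_0$. Also $|\psi_t|\le C_0$, $\psi_{T+1}=0$, and $M_t=\mathbb E_{\mathbb Q}[\sum_{u\ge t}\gamma_u\mid\mathcal H_t]$.

The variables $\xi_t=\mathbb E_{\mathbb Q}[W_t+\psi_{t+1}\mid\mathcal H_t]-W_t-\psi_{t+1}$ are bounded martingale differences, and
$$\mathbb E_{\mathbb Q}[g(\theta)\mid\mathcal H_t]-W_t=\gamma_t+\xi_t+\psi_{t+1}-\psi_t.$$
Summing and using (C2) gives, on every history,
$$Tg(\theta^\circ)-\sum_tW_t\le C_0T/n+C_0+\sum_t\gamma_t+\sum_t\xi_t. \tag{A.3}$$

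Put $M^*=\max_tM_t$ and fix $M\ge3C_0$. Let $\tau_i$ be the first $t$ with $\sum_{u<t}\gamma_u\ge3iM$. At that time the sum is at most $(3i+1)M$, so reaching $\tau_{i+1}$ requires a further $2M$. If $M_{\tau_i}\le M$, Markov's inequality bounds the conditional probability of this by $1/2$. Hence, for every integer $k\ge1$,
$$\mathbb Q\Big\{\sum_t\gamma_t\ge3kM,\ M^*\le M\Big\}\le2^{-k}.$$
Since $M^*\le3C_0T$, it suffices to consider $O(\log T)$ dyadic values of $M$. Together with Azuma's inequality, this gives
$$\sum_t(\gamma_t+\xi_t)\le Ck(1+M^*)+C\sqrt{kT} \tag{A.4}$$
outside a set of histories of $\mathbb Q$-probability $C2^{-k}\log T$.

To change measure, let $x_j$ be the endpoint of $I_j$ farther from $\theta_j^\circ$. Consider $\theta_j=(1-u)\theta^\circ_j+ux_j$ with $0\le u\le1/T$. Each outcome of coin $j$ then has at least $1-1/T$ times its true probability, and the coin is flipped at most $T$ times. These points form a segment of length at least $1/(2nT)$, whose prior mass is at least $T^{-C}$ by Eq. (A.1).

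Thus $\mathbb P_{\theta^\circ}\le T^C\mathbb Q$ on histories. For $k$ a large multiple of $\log T$, Eq. (A.4) fails with true probability at most $1/T$. The left side of Eq. (A.3) is always at most $CT$. Taking expectations and applying Eq. (7) proves the lemma. □

### A.3 TESTING, SWITCHING, AND RESUMING

*Proof of Lemma 6.2.* Let $k=T-t+1$. If $k\le C_0n$, then $M_t\le Cn$. Otherwise consider the following continuation.

Run the probe for at most $n$ rounds, counting only flips made from period $t$ onward. After round $u$, require for every $j$ that coin $j$ has been flipped at least $k_j(u)$ times and that its first $k_j(u)$ flips contain at most $L$ ones.

- At the first violation, restore the paused state if necessary and resume $\pi$. The resumed policy uses its own history and clock, omitting the inserted periods.
- If all $n$ checks pass, an event denoted $\mathcal A$, use the learner of Lemma A.1 for the remaining time.

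Let $\tau\ge1$ be the number of rounds performed. Passing check $u$ requires at most $L$ ones among the first $k_j(u)$ entries of each stack. For every $\theta$, therefore,
$$\mathbb E_\theta\tau\le1+\sum_{u=1}^n\Phi_u(\theta),\qquad\mathbb P_\theta(\mathcal A)\le\Phi_n(\theta). \tag{A.5}$$

**The test passes on the box.** Let $\theta\in G$, and take $C_1$ large enough that $L\ge4C_0$. If $k_j(u)\ge1$, then $w_j\le1/L<1/C_0$, and the binomial variable in (C3) has mean at least $Lk_j(u)/C_0\ge4k_j(u)$. By Chernoff's bound, too few flips occur with probability at most $e^{-L/(8C_0)}$.

Also $\theta_j\le\theta_j^\circ+w_j\le3w_j$. The first $k_j(n)$ entries thus contain at most $3/L\le1$ ones in expectation, and more than $L$ with probability at most $e^{2-L}$. A union bound gives $\mathbb P_\theta(\mathcal A^c)\le1/T$ for large $C_1$.

**Comparing rewards.** Under a fixed $\theta$, let $Y$ be the reward of an undisturbed $k$-period run of $\pi$, and let $Y'$ be that of the new continuation. Couple them so that the periods in which the continuation executes $\pi$ copy the undisturbed run in order. All other periods use independent flips. This is a valid coupling because the paused state is restored exactly.

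On $\mathcal A^c$, at most $C_0(\tau+1)$ periods are inserted and equally many are dropped at the end. Hence $Y'-Y\ge-C\tau$.

On $\mathcal A$, let $\mathcal F$ be the record of the test, which lasted at most $C_0n$ periods. Lemma A.1 and Eq. (7) give
$$\mathbb E_\theta[Y'\mid\mathcal F]\ge kg(\theta)-B-Cn,\qquad\mathbb E_\theta[Y\mid\mathcal F]\le kg(\theta)+Cn.$$
For $\theta\in G$, we replace the second bound by
$$\mathbb E_\theta[\mathbf 1_{\mathcal A}(kg(\theta)-Y)]\ge\mathrm{Reg}_t(\theta)-C,$$
which follows from $\mathbb P_\theta(\mathcal A^c)\le1/T$ and Eq. (7). Since $n\mathbb P_\theta(\mathcal A)\le\mathbb E_\theta\tau$, every $\theta$ satisfies
$$\mathbb E_\theta[Y'-Y]\ge\mathbf 1_G(\theta)\mathrm{Reg}_t(\theta)-C\,\mathbb E_\theta\tau-B\,\mathbb P_\theta(\mathcal A). \tag{A.6}$$
The continuation is an admissible policy, so the $\Pi_t$-average of the left side is at most $\Gamma$. Substituting Eq. (A.5) and dividing by $\Pi_t(G)$ proves the lemma. □

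### A.4 A MAXIMAL BOUND FOR BETA POSTERIORS

*Proof of Lemma 6.3.* Since $I\subseteq[0,3w]$, Eq. (A.1) gives $\mu(I)\ge w^\alpha/C$. This handles $N=0$. It remains to treat each of the $O(\log T)$ ranges $q\le N<2q$, with $q\le T$ a power of two.

Let $\Lambda_N(x)$ be the likelihood ratio of $x$ to $x_0$. It is defined almost surely, even for $x_0\in\{0,1\}$. It is log-concave in $x$, equals 1 at $x_0$, and is a nonnegative supermartingale in $N$. Put
$$v=x_0(1-x_0),\qquad\delta=\max\{\sqrt{v/q},1/q\},\qquad\zeta=\min\{\delta,w\}/2.$$

**The denominator.** The interval $I$ contains a segment of length $\zeta$ with endpoint $x_0$. Its midpoint $x_1$ satisfies $x_1(1-x_1)\ge\max\{v/2,\zeta/4\}$. Therefore
$$\mathbb E\frac1{\Lambda_N(x_1)}=\Big(1+\frac{(x_1-x_0)^2}{x_1(1-x_1)}\Big)^N\le(1+1/q)^{2q}\le e^2.$$
Except with probability $e^2T^{-3}$, we have $\Lambda_N(x_1)\ge T^{-3}$. Log-concavity then gives $\Lambda_N\ge e^{-3}$ on the segment $I'$ from $x_0$ to $x_0+(x_1-x_0)/\log T$. Hence $\int_I\Lambda_N\,d\mu\ge e^{-3}\mu(I')$. Eq. (A.1) also gives $\mu(I')\ge T^{-C}$.

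**The numerator.** Let $b\ge1$, and let $U$ be the set of points of $[0,1]$ within $b\delta$ of $x_0$. Suppose $x\in[0,1]$ and $|x-x_0|=b\delta$. The rarer outcome has probability at most $2v$ under $x_0$, and $v,\delta\le q\delta^2$. One minus the Hellinger affinity of the two Bernoulli laws is thus at least
$$\frac{(b\delta)^2}{4(4v+b\delta)}\ge\frac b{20q}.$$
It follows that $\mathbb E\sqrt{\Lambda_N(x)}\le e^{-b/20}$. By Markov's inequality and log-concavity, $\Lambda_N\le e^{-b/20}$ outside $U$, except with probability $2e^{-b/40}$. Choose $b=C\log T$ so that $e^{-b/40}\le T^{-3}$ and $e^{-b/20}\le\mu(I')$.

**The ratio.** Put $Y_N=\int_U\phi\Lambda_N\,d\mu$. Outside an event of probability $CT^{-2}$, all $N$ in the range satisfy
$$\mu_N[\phi]/\mu_N(I)\le e^3\big(1+Y_N/\mu(I')\big).$$
The process $Y_N$ is a nonnegative supermartingale. Integrating its maximal inequality gives
$$\mathbb E\min\{T,\sup_NY_N/\mu(I')\}\le1+\frac{Y_0}{\mu(I')}\log T.$$
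If $\delta\le w$, then $I'\subseteq U$ and $|U|/|I'|\le8b\log T$. Thus $Y_0\le\mu(U)\le C(\log T)^C\mu(I')$ by Eq. (A.1).

If $\delta>w$, then $|I'|=w/(4\log T)$. Thus $\mu(I')\ge w^\alpha/(C(\log T)^C)$, while $Y_0\le\mu[\phi]$. Both cases give Eq. (10). □

### A.5 COMBINING THE ESTIMATES

*Proof of Theorem 6.4.* Markov's inequality applied to $\exp(-\mathrm{Bin}(k,x)/L)$ gives $\phi_k(x)\le\exp(1-kx/(2L))$. By Eq. (A.1), the prior mean of $\phi_k(\theta_j)$ is at most $C(L/(k+1))^{\alpha_j}$. For $k=k_j(u)$, this is at most $C(L^2nw_j/u)^{\alpha_j}$.

The ratio $\Pi_t[\Phi_u]/\Pi_t(G)$ factors over coins, and coins with $w_j=1$ contribute 1. Bound each other factor by its maximum over all sample sizes $N\le T$. These maxima depend on separate stacks and are independent. Using $\min\{T,\prod_jx_j\}\le\prod_j\min\{T,\max\{1,x_j\}\}$ and Lemma 6.3, we obtain for $1\le u\le n$
$$\mathbb E_{\theta^\circ}\min\Big\{T,\max_t\frac{\Pi_t[\Phi_u]}{\Pi_t(G)}\Big\}\le C(\log T)^C(n/u)^\kappa.$$
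Because $M_t\le CT$, each ratio in Lemma 6.2 may be truncated at $T$. Hence
$$\mathbb E_{\theta^\circ}\max_tM_t\le C(\log T)^C\Big[n+(1+\Gamma)n^\kappa+\sum_{u=1}^n(n/u)^\kappa+\sqrt T\Big].$$
The sum is at most $(n+n^\kappa)(1+\log n)$, and $n\le\sqrt T\le T/n$. Lemma 6.1 completes the proof. □

### A.6 THE INVENTORY SYSTEM

*Proof of Theorem 5.1.* The state consists of the age vector and the phase. Write the available cohorts as $z_1,\dots,z_m$, oldest first. Under FIFO, the residual of cohort $l$ is $\min\{z_l,(\sum_{l'\le l}z_{l'}-D)^+\}$. Under LIFO the sum runs over $l'\ge l$. With common orders, residual stock is therefore componentwise nondecreasing in initial stock and nonincreasing in demand. When $\theta$ is known, extra information about the past cannot raise the optimal value, so we may use couplings to compare optimal values.

**Condition (C1).** An empty system can copy the orders of a stocked system in the same phase. It pays no more for holding or expiration, and by conservation it sells at most $mA$ fewer units. Conversely, any state can reach empty stock at any prescribed phase by ordering nothing for at most $m+H$ periods. Since rewards are bounded, these two comparisons prove (C1).

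**Condition (C2).** Lowering hazards raises demand under a monotone coupling. With common orders, this lowers holding and expiration and, by conservation, raises cumulative sales. The gain for the reward $W_t$ is thus nonincreasing in every hazard.

Let $\rho_{ij}=\prod_{l<j}(1-\theta_{il}^\circ)$, choosing unidentified hazards arbitrarily. Take $I_{ij}=[0,w_{ij}]$, where
$$w_{ij}=\begin{cases}1,&n\rho_{ij}\le2,\\ \theta_{ij}^\circ+(1-\theta_{ij}^\circ)/(n\rho_{ij}),&n\rho_{ij}>2.\end{cases}$$
These lengths satisfy (C2). The gain on $G$ is smallest at the corner $(w_{ij})$. In each phase, the demand law at that corner is within total variation $\sum_j\rho_{ij}(w_{ij}-\theta_{ij}^\circ)\le2d/n$ of the truth. Dividing Eq. (A.2) by $k$ and letting $k\to\infty$ gives $g\ge g(\theta^\circ)-C/n$ on $G$.

**Condition (C3).** A round lasts $H$ periods. Follow $\pi$ through the first period in which all available stock is sold. Then pause it and order $A$ in every period. Stock is empty at the pause, so that state can be restored within $m+H$ periods.

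Before the stock-out, demand is fully observed. After it, demand is fully observed because $A\ge d$. At most one period of the probe is therefore censored.

If $w_{ij}<1$, then $n\rho_{il}>2$ for all $l\le j$. On $G$, each such $l$ has $1-\theta_{il}\ge(1-\theta_{il}^\circ)/2$. Phase-$i$ demand thus reaches $j$ with probability at least $2^{-d}\rho_{ij}\ge2^{-d}/(nw_{ij})$, independently across rounds. All but at most one of these occurrences flip coin $(i,j)$.

The conditions hold with $C_0$ independent of $n$, the laws, and the costs in $[0,\bar c]$. Theorem 6.4 and Eq. (12) finish the proof. □

### A.7 EPISODIC MDPS

*Proof of the upper bound in Corollary 6.5.* Treat an episode as one period and a deterministic within-episode policy as an action. There is a single state, so (C1) holds.

List the outcomes of each pair $(s,a)$ with a truly most probable outcome last, and use the resulting hazards as coins. Then $\theta_j^\circ\le1/2$ for every $j$. The ordering changes neither the prior nor the planner. There are finitely many orderings, so constants remain uniform.

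Let $\sigma$ be a deterministic Markov policy optimal under $\theta^\circ$. Under $\sigma$, an episode is a Markov chain on an acyclic graph of coins. Let $f_j(\theta)$ be the probability of reaching coin $j$, and put $\rho_j=f_j(\theta^\circ)$. Let $b_j$ be the true expected remaining reward after that coin shows 1, minus that after it shows 0. Telescoping gives
$$g(\theta)-g(\theta^\circ)\ge\sum_jf_j(\theta)(\theta_j-\theta_j^\circ)b_j. \tag{A.7}$$

Call coin $j$ *free* if $n\rho_j\le8$, and set $I_j=[0,1]$. Otherwise put $\eta_j=1/(n\rho_j)<1/8$ and
$$I_j=\begin{cases}[\theta_j^\circ,\ 3\theta_j^\circ/2+\eta_j],&b_j\ge0,\\ {[\theta_j^\circ/2,\ \theta_j^\circ+\eta_j]},&b_j<0.\end{cases}$$
The length is $w_j=\theta_j^\circ/2+\eta_j$. On $G$, an outcome of a nonfree coin with true probability $x$ has probability in $[x/4,\,3x/2+\eta_j]$.

Induction along the graph gives $f_j(\theta)\le C(\rho_j+1/n)$ on $G$. Indeed, an edge leaving a free coin carries probability at most $C/n$. An edge leaving a nonfree coin $l$ carries at most $C$ times its true probability plus $C\rho_l\eta_l=C/n$. Every term in Eq. (A.7) is therefore at least $-C/n$, which proves (C2).

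The probe pauses immediately and runs $\sigma$ in each round. Paths through free coins have total true probability at most $8J/n$. Every other path retains at least a fraction $4^{-J}$ of its probability on $G$. If $w_j<1/(16J)$, then $\rho_j>16J/n$, and
$$f_j(\theta)\ge4^{-J}\rho_j/2\ge4^{-J}/(2nw_j).$$
This proves (C3).

Nonfree coins belong only to actions used by $\sigma$, and the last outcome of each list has no coin. Their first Beta parameters thus sum to at most $\kappa$. Apply Theorem 6.4 and Eq. (12). □

### A.8 THE MATCHING LOWER BOUND

*Proof of Theorem 5.2.* We attain each term of Eq. (3) separately.

**The prior-mass term.** Take $r=1$ and $K=md-\Delta$ with $0<\Delta<1$, and set the other costs to zero. Attribute to each order its sales minus $K$. An order earns at most $\Delta$. It earns at most $\Delta-1$ unless all $m$ demands during its life equal $d$.

Put $q=\max_i(1-\nu_i(d))$. Since $m\ge H$, the life of an order includes every phase. Given the laws and the past, each order therefore has expected profit at most $\Delta-q$. Truncation at $T$ only lowers this profit.

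Let $q_0\in(0,1)$ be the prior mean of $q$. The variables $1-\nu_i(d)$ are independent Beta variables whose first parameters sum to $\kappa$. Thus $\Pr(q\le\Delta)\le C\Delta^\kappa$.

Before the first order, sales carry no information. Any continuation that places the first order now has Bayes value at most
$$\Delta-q_0+T\,\mathbb E(\Delta-q)^+\le\Delta-q_0+CT\Delta^{1+\kappa}.$$
Choose $\Delta=c_1((1+\Gamma)/T)^{1/(1+\kappa)}$, with $c_1\le q_0/2$ and $Cc_1^{1+\kappa}\le q_0/4$. The displayed value is then at most $q_0(\Gamma-1)/4$.

For $\Gamma=0$, this is negative, so no Bayes-optimal policy ever orders. For general $\Gamma$, consider the policy that orders nothing on histories without an earlier order and acts optimally elsewhere. It is a $\Gamma$-planner and earns zero.

Under the true law $D_t\equiv d$, ordering $md$ every $m$ periods earns $\lfloor T/m\rfloor\Delta$. This gives the second term of Eq. (3).

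**The square-root term.** Take $r=h=1$ and all other costs zero. Let demand be Bernoulli with mean $1/2\pm\eta$, where $\eta=1/(8\sqrt T)$. A period earns zero if $S_t=0$, and earns $1\pm2\eta-S_t$ in expectation otherwise.

The informed policy keeps $S_t=1$ under the plus sign and $S_t=0$ under the minus sign. A period on the wrong side of $\{S_t=0\}$ costs at least $2\eta$, and no period has negative expected regret. The two demand sequences have KL divergence at most $16\eta^2T=1/4$, so their total variation is below $1/2$. The two regrets of any policy thus sum to at least $\eta T=\sqrt T/8$. □

For the last claim of Corollary 6.5, give a safe action the known reward $1-\Delta$. Let a risky action pay 1 on an outcome with the smallest Dirichlet parameter and 0 on the others. Its advantage is $\Delta-q$, where $q$ is the probability of reward 0. The first argument above applies without change.

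### A.9 THE COST OF AVERAGING OVER PERIODS

*Proof of Theorem 5.3.* Write $H=H_{\max}$ and fix $\eta\in(0,1/2)$. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

No stock carries over. Compared with any smaller positive order, ordering $d$ has strictly higher predictive profit and reveals at least as much. A Bayes-optimal policy therefore orders only $0$ or $d$. Each order reveals $D_t$ and earns $x(D_t)$, where $x(z)=z-d/2$.

Let $\sigma^2$ be the variance of the uniform law on $\{0,\dots,d\}$, and put
$$\nu^{(u)}(z)=\frac{1+ux(z)}{d+1},\qquad\Delta=T^{-(1+\eta)/(d-1)},\qquad n_0=\Big\lceil\frac{2(1+\eta)\log T}{H\sigma^2\Delta^2}\Big\rceil.$$
The mean of $x$ under $\nu^{(u)}$ is $u\sigma^2$. Since $d\ge4$, we have $n_0=o(T)$.

The *null* is i.i.d. demand with law $\nu^{(-\Delta)}$. A *class* $(\ell,i)$ consists of the periods congruent to $i$ modulo $\ell$, where $\ell\le H$. Let $N_{\ell i}$ count the orders in that class, and let $N$ count all orders.

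**A typical event.** Under the null, the demands observed within a class are an initial segment of an i.i.d. sequence. Put $\omega=(\log T)^{1/4}$. Let $\mathcal E$ be the event that, for every class and every sample size $k\le T$ reached, each category count is within $\omega\sqrt k$ of its null mean. Hoeffding's maximal inequality on dyadic ranges gives $\Pr(\mathcal E^c)\le C\log T\cdot e^{-\omega^2}=o(1)$.

We show that on $\mathcal E$ the planner never orders once every class has at least $n_0$ orders.

**Longer periods are discarded.** Consider a class sample of size $k\ge n_0$ on $\mathcal E$. Its frequencies are bounded away from zero. By Stirling's formula, its Dirichlet marginal likelihood is $\Theta(k^{-d/2})$ times its maximized likelihood. The maximized likelihood exceeds the null likelihood by a factor between 1 and $e^{C\omega^2}=T^{o(1)}$.

The posterior odds of a period $\ell\ge2$ against period one are therefore at most
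$$T^{o(1)}\Big(\frac N{\prod_iN_{\ell i}}\Big)^{d/2}\le T^{o(1)}n_0^{-d/2}\le\Delta\,T^{-1-\eta+o(1)}. \tag{A.8}$$
The first inequality uses $N\le\ell\max_iN_{\ell i}$, and the second uses $\Delta^{d-1}=T^{-1-\eta}$.

**The stationary model is pessimistic.** Under period one, the posterior is $\nu\sim\mathrm{Dirichlet}(\beta)$ with total mass $b=N+O(1)$. Let $\bar x=\sum_z\nu(z)x(z)$. Represent $\nu$ by normalizing independent $\mathrm{Gamma}(\beta_z)$ variables. Their sum is independent of $\nu$ and has mean $b$. Jensen's inequality gives
$$\mathbb E\,e^{b\Delta\bar x}\le\prod_z(1-\Delta x(z))^{-\beta_z}=\exp\{-(\tfrac12+o(1))N\sigma^2\Delta^2\}. \tag{A.9}$$
For the equality, the null mean of $\log(1-\Delta x)$ is $\sigma^2\Delta^2/2+O(\Delta^3)$. On $\mathcal E$, sampling fluctuations and pseudocounts contribute $O(\Delta\omega\sqrt N)$. This is $o(N\Delta^2)$ because $N\ge Hn_0$.

Applying Jensen's inequality to Eq. (A.9) gives $\mathbb E\bar x\le-(\frac12+o(1))\sigma^2\Delta$. Moreover, $N\sigma^2\Delta^2/2\ge(1+\eta)\log T$, so for large $T$,
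$$\mathbb E\bar x^+\le\frac{\mathbb E\,e^{b\Delta\bar x}}{b\Delta}\le\Delta\,T^{-1-\eta/2}.$$
Conditional on period one, a continuation that orders now has value at most $\mathbb E\bar x+T\,\mathbb E\bar x^+$. By Eq. (A.8), the other periods contribute only $o(\Delta)$ to its Bayes value. The total is negative, whereas never ordering has value zero. The planner thus orders nothing, its posterior is unchanged, and the same argument applies in every later period.

**Hiding a profitable class.** On $\mathcal E$, some class ends with at most $n_0$ orders. There are $H(H+1)/2$ classes. For large $T$, some fixed class $(\ell,i)$ therefore has null probability at least $H^{-2}$ of the event $\mathcal D$ that it ends with at most $n_0$ orders.

Define the true demand law to be $\nu^{(\eta\Delta)}$ on that class and $\nu^{(-\Delta)}$ elsewhere. It has full support and repeats with period $\ell$. Only orders in that class contribute to the likelihood ratio of the null to the truth.

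Under the null, each log-likelihood increment is $O(\Delta)$ and has mean $(\frac12+o(1))(1+\eta)^2\sigma^2\Delta^2$. The first $n_0$ increments have total variance $O(\log T)$. By Kolmogorov's inequality, with null probability $1-o(1)$ all their partial sums are at most $((1+\eta)^3/H+o(1))\log T$. Changing measure gives
$$\mathbb P_{\rm true}(\mathcal D)\ge T^{-(1+\eta)^3/H-o(1)}.$$
On $\mathcal D$, the planner skips at least $T/(2H)$ periods of the class, each with expected profit $\eta\sigma^2\Delta$. Regret is the expected sum of nonnegative one-period gaps, so
$$R_T(\pi)\ge T^{\,1-(1+\eta)/(d-1)-(1+\eta)^3/H-o(1)}.$$
Choosing $\eta$ sufficiently small in terms of $\varepsilon$ proves the theorem. □
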